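# Sparse Source Localization From a Near-Linear Number of Randomly Placed Radios

Claude

*Autonomous unpublished manuscript*

***Abstract*—Spectrum cartography uses the Lasso to locate a few transmitters from the powers measured by cooperating radios. The regression matrix becomes arbitrarily coherent as the grid of candidate positions is refined, so the usual guarantees do not apply. This paper shows that, with high probability, $O(k\log^{d+1}k)$ randomly placed radios suffice to locate every configuration of $k$ nonnegative sources in a fixed compact region of $\mathbb{R}^d$ by convex programming. No separation between sources is assumed. The gain is known, and is either Gaussian or a saturated power law with exponent above $d-2$. The radios are independent, with a density bounded below on some ball. For the power law, this ball must be farther from the candidate region than the saturation distance. For total power at most one, reading errors of size $\varepsilon\le1$ cause a bounded-Lipschitz error of at most $k^{O(1)}\varepsilon^{1/(2k)}$. If the region has an interior point, this exponent is sharp and the number of radios is optimal up to the logarithmic factor. For radios in a bounded area, the bound extends to the column-normalized Lasso on any grid, with $\varepsilon$ replaced by a regularization parameter that dominates the noise and the mesh.**

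***Index Terms*—Lasso, nonnegative measures, random sampling, spectrum cartography, super-resolution.**

## I. Introduction

Consider $k$ transmitters of unknown positions and powers in a region $\Omega\subset\mathbb{R}^d$, and $J$ radios that each measure the total power reaching them. When the propagation law is known, the readings are linear in the power placed at each candidate position. Mateos, Bazerque and Giannakis [1], following [2], therefore lay a grid over $\Omega$ and fit a Lasso, which the radios compute by exchanging messages with their neighbors. In their experiment, 50 randomly deployed radios find 5 transmitters among 121 candidate positions. Their analysis shows that the network reaches a Lasso solution. It leaves open whether that solution is close to the transmitters, and how many radios this takes.

Standard sparse regression theory does not settle the matter. Columns of neighboring grid points become parallel as the grid is refined, so incoherence and restricted eigenvalue conditions fail. What remains is that powers are nonnegative, which can by itself force uniqueness [3]. On a line, $2k+1$ samples from a Chebyshev system determine $k$ sources among all nonnegative measures, however close the sources are [4]–[6].

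Published guarantees in higher dimensions are much more expensive. Eftekhari, Bendory and Tang [7] use $(2k+1)^2$ samples in the plane, and Kurmanbek and Robeva [8] use $(2k+1)^d$ samples in $\mathbb{R}^d$. Both require a product grid of sensors and a kernel that factorizes across coordinates. Nonfactorizing kernels, which include path-loss laws, are posed as an open problem in [8]; see [9] for a local analysis of clustered sources. With freely designed measurement functions, the neighborly embeddings of Kalai and Wigderson [10] use order $k^2d$ measurements. Near-linear numbers of random samples suffice for off-the-grid compressed sensing [11], [12], but those results assume a minimum separation. Finally, for analytic gains, parameter counting [13] distinguishes $k$-source configurations from one another with $O(k)$ generic samples. This does not justify a convex program, whose solution may have any number of atoms.

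The present paper proves a near-linear bound for random deployment without separation. A single draw of $O(k\log^{d+1}k)$ radios works for all $k$-source configurations at once. The positions need no design, and the deployment area does not depend on $k$. The result covers Gaussian gains and power-law path loss, the latter provided that the deployment extends beyond the candidate region. It comes with an explicit stability bound, which yields a localization guarantee for the estimator of [1] with normalized columns.

The main obstacle is that the error fields, produced by a nonnegative measure minus a $k$-sparse one, form an infinite-dimensional cone. We show that each such field is close to a polynomial from a fixed family with $O(k\log^{d+1}k)$ parameters. The approximation error is smaller than the field's own magnitude at most points, however small that magnitude is. A classical counting argument then shows that no nonzero error field vanishes at all the radios.

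Section II formulates the problem. Section III states the main theorem and its limits, and Section IV develops the approximation behind it. Section V treats the distributed Lasso, and Section VI concludes. Proofs are in the Appendix.

## II. Problem Statement for Spectrum Sensing

Let $\Omega\subset\mathbb{R}^d$ be compact, with $d\ge2$. The transmitters in one frequency band form a nonnegative measure $\nu$ on $\Omega$ with at most $k$ atoms, called a *$k$-source measure*. Nonoverlapping bands can be treated separately. Radio $j$, located at $r_j$, observes

$$y_j=\int g(x,r_j)\,d\nu(x)+\eta_j,\qquad j=1,\ldots,J, \tag{1}$$

where $\eta_j$ is noise. With a suitable unit of length, the two gain models are

$$\text{(P)}\quad g(x,r)=\min\{1,|x-r|^{-\alpha}\},\ \ \alpha>d-2;\qquad\qquad \text{(G)}\quad g(x,r)=e^{-|x-r|^2/2}.$$

Model (P) with $d=2$, $\alpha=3$ and a unit of 200 m is the mean gain used in [1]. Model (G) is the usual point spread function in microscopy. The deployment is subject to the following assumption.

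**(A)** The positions $r_1,\ldots,r_J$ are independent and identically distributed. Their law has a density bounded below by a positive constant on some open ball $B$. Under (P), $\operatorname{dist}(B,\Omega)>1$.

The law is arbitrary outside $B$, so radios may also fall inside $\Omega$. Under (G), the ball itself may lie inside $\Omega$.

Throughout, $C$ denotes a constant that may change from line to line. It depends only on $d$, $\alpha$, $\Omega$, $B$ and the density bound, and never on $k$, $J$ or the measures. The Euclidean norm of a vector or tensor is $|\cdot|$, and the total variation norm of a measure is $\|\cdot\|$. Write $\sigma(f):=\int f\,d\sigma$. The norm $\|f\|_{C^m}$ is the largest supremum over $\mathbb{R}^d$ of a partial derivative of $f$ of order at most $m$. Localization error is measured by

$$\|\sigma\|_{\rm BL}:=\sup\{\sigma(\varphi):\ |\varphi|\le1,\ \varphi\text{ is 1-Lipschitz}\}.$$

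For differences of probability measures on $\Omega$, this is equivalent to the earth mover's distance.

## III. Recovery From Randomly Placed Radios

**Theorem 1:** *Assume (A), under model (P) or (G). There are constants $C,\kappa>0$ such that, if $k\ge2$ and*

$$J\ge Ck\log^{d+1}k,$$

*then the following holds with probability at least $1-e^{-\kappa J}$, simultaneously for all $k$-source measures $\nu$ and all finite nonnegative measures $\mu$ on $\Omega$. Let $\varepsilon$ be the $\lceil\kappa J\rceil$-th largest of the discrepancies $|\int g(x,r_j)\,d(\mu-\nu)(x)|$, $j=1,\ldots,J$. Then $\|\mu\|\le C(\|\nu\|+\varepsilon)$, and*

$$|(\mu-\nu)(f)|\le k^{Ck}\,\varepsilon\,\|f\|_{C^{2k}}\quad\text{for all } f\in C^{2k}(\mathbb{R}^d), \tag{2}$$

$$\|\mu-\nu\|_{\rm BL}\le k^{C}\,(\|\mu\|+\|\nu\|)^{1-\frac1{2k}}\,\varepsilon^{\frac1{2k}}. \tag{3}$$

In particular, without noise, $\nu$ is the only nonnegative measure that reproduces the readings. It is thus recovered by a convex feasibility program that does not use $k$.

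*Remark 1 (Missing Radios):* Since $\varepsilon$ ignores the largest discrepancies, uniqueness survives the removal of any set of fewer than $\kappa J$ radios. The set may be chosen after seeing both the deployment and the sources.

*Remark 2 (Airborne Radios):* Taking $d=3$ and $\Omega$ in the ground plane covers radios spread through a volume directly above the candidate region, higher than the saturation distance, for any $\alpha>1$.

The next proposition shows what cannot be improved.

**Proposition 1:** *Let $\Omega$ have nonempty interior, and fix any distinct radio positions.*

*i) If the noiseless readings determine every $k$-source measure, then $J\ge(d+1)k$.*

*ii) The exponent $1/(2k)$ of $\varepsilon$ in (3) cannot be increased, even for probability measures and with $\varepsilon$ the largest discrepancy.*

*iii) Suppose $d\ge3$, $\alpha=d-2$ in (P), and all radios are at distance greater than one from $\Omega$. Then no source in the interior of $\Omega$ is determined among nonnegative measures.*

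*iv) Suppose the gain is the unsaturated law $|x-r|^{-\alpha}$ with $\alpha>0$, and all radios are interior to $\Omega$. Then no source away from the radios is determined among nonnegative measures.*

## IV. Low-Dimensional Structure of the Error Fields

Call a finite signed measure $\sigma$ *admissible* if it is nonnegative outside a set of at most $k$ points. Every difference $\mu-\nu$ in Theorem 1 is admissible. Put $\tilde g(x,r):=|x-r|^{-\alpha}$ under (P), and $\tilde g(x,r):=e^{|r|^2/2}g(x,r)$ under (G). On $\Omega\times B$, the ratio $\tilde g/g$ depends only on $r$ and is bounded above and below. It therefore suffices to study the *field*

$$U(r):=\int\tilde g(x,r)\,d\sigma(x).$$

### A. Taylor Coefficients as Moments

Fix a center $c\in B$. Under (P), define

$$\xi_c(x):=\frac{x-c}{|x-c|^2},\qquad w_c(x):=|x-c|^{-\alpha},\qquad\gamma_n:=1.$$

Under (G), choose $R\ge1$ with $|x|\le R$ on $\Omega$, and define

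$$\xi_c(x):=x/R,\qquad w_c(x):=e^{\langle x,c\rangle-|x|^2/2},\qquad\gamma_n:=1/n!.$$

In both cases $\xi_c$ maps $\Omega$ injectively into the unit ball, and $\gamma_n$ is nonincreasing.

**Lemma 1:** *There are a constant $C_0\ge1$ and invertible operators $A_n$ on symmetric tensors of order $n$, independent of $c$, such that $\|A_n\|,\|A_n^{-1}\|\le C_0^n$ and*

$$\tilde g(x,c+z)=w_c(x)\sum_{n\ge0}\gamma_n\langle z^{\otimes n},A_n\,\xi_c(x)^{\otimes n}\rangle,\qquad x\in\Omega,\ |z|<1.$$

Let $\sigma_c$ be the image of $w_c\sigma$ under $\xi_c$. It is an admissible measure on the unit ball. Denote its moment tensors by $m_n(c):=\int\xi^{\otimes n}d\sigma_c(\xi)$, and let $b_n(c):=|D^nU(c)|/n!$. By Lemma 1,

$$U(c+z)=\sum_{n\ge0}\gamma_n\langle z^{\otimes n},A_nm_n(c)\rangle,\qquad C_0^{-n}\le\frac{b_n(c)}{\gamma_n|m_n(c)|}\le C_0^{n}, \tag{4}$$

where the ratio is read as one when $m_n(c)=0$.

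Moments up to order $2k$ control an admissible measure. The following is a multivariate form of a comparison familiar from mixture estimation [14].

**Lemma 2:** *Let $\sigma$ be admissible on the closed unit ball, with moment tensors $m_n$. For every $f$ of class $C^{2k}$ on that ball,*

$$|\sigma(f)|\le C^k\,\max_{n\le2k}|m_n|\ \max_{|a|\le2k}\frac{\sup|\partial^af|}{|a|!}.$$

For a monomial of degree $n$, the last factor is at most $2^n$. Hence $|m_n|\le C^n\max_{i\le2k}|m_i|$ for $n>2k$. Together with (4) and the monotonicity of $\gamma_n$, this gives a constant $C_1\ge1$ such that

$$b_n(c)\le C_1^n\,b^*(c)\quad\text{for all }n\ge0,\qquad b^*(c):=\max_{i\le2k}b_i(c). \tag{5}$$

### B. Choosing the Center

Fix a closed cube $Z\subset B$ of diameter $\varrho\le\min\{1/(8C_1),1/(2C_3)\}$. The constant $C_3$ is specified in Appendix E and does not depend on $Z$. Let $\operatorname{vol}$ be the uniform probability measure on $Z$, and set $\theta:=1/(12k)$.

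A field can vary over $Z$ by a factor exponential in $k$. The expansion must therefore be centered where the field is small, but not accidentally small relative to its derivatives.

**Lemma 3:** *There is a number $\Lambda$, with $1\le\Lambda\le k^C$, such that for every admissible $\sigma$ on $\Omega$ the set of $c\in Z$ satisfying*

$$b_n(c)\le\Lambda^n|U(c)|\quad\text{for all }n\ge0 \tag{6}$$

*has volume at least $1-\theta/2$.*

Centers satisfying (6) are called *typical* for $\sigma$.

### C. Compressing the Moments

The next lemma is the key step. It describes the moments up to order $N$ by $O(k(N/t)^d)$ parameters, with an error governed only by the moments up to order $2t$. The error does not involve $\|\sigma\|$, which may be arbitrarily larger.

**Lemma 4:** *Let $t\ge1$, $N\ge2t$, $D:=\binom{N+d}{d}$ and $K:=\lfloor4k(N/t)^d\rfloor$. There is a list of at most $(k+1)(D+1)^K$ rational maps with the following properties. Each has at most $kd+K$ real variables, and has numerators and a common denominator of degree at most $4ktD+1$. For every admissible $\sigma$ on the unit ball, one of the maps takes a value $(\tilde m_n)_{n\le N}$ such that*

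$$|m_n-\tilde m_n|\le C^N\max_{i\le2t}|m_i|,\qquad n\le N.$$

Applying Lemma 4 to dyadic bands of degrees yields the required family.

**Proposition 2:** *There are an integer $q\le Ck\log^{d+1}k$ and a set $\mathcal P$ of polynomials on $\mathbb{R}^d$ with the following properties.*

*i) $\mathcal P$ is a union of at most $k^{Cq}$ families. In each, the coefficients are rational functions of at most $q$ real parameters, with numerators and a common denominator of degree at most $k^C$.*

*ii) For every admissible $\sigma$ on $\Omega$ and every center $c$ typical for it, some $P\in\mathcal P$ satisfies $\sup_Z|U-P|\le|U(c)|/4$.*

## V. Consequences for the Distributed Lasso

Let $x_1,\ldots,x_p\in\Omega$ be any grid. Write $\langle v,v'\rangle_J:=J^{-1}\sum_jv_jv'_j$, with norm $\|\cdot\|_J$. Put $\mathbf g_i:=(g(x_i,r_j))_{j\le J}$ and $\bar g_i:=\langle\mathbf 1,\mathbf g_i\rangle_J$. Consider

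$$\hat\beta\in\arg\min_{\beta\in\mathbb{R}^p}\ \frac12\Big\|\mathbf y-\sum_{i}\beta_i\mathbf g_i\Big\|_J^2+\lambda\sum_i\bar g_i|\beta_i|,\qquad\hat\mu:=\sum_i\hat\beta_i\delta_{x_i}. \tag{7}$$

This is the ordinary Lasso after each column is divided by its mean, a normalization used for nonnegative systems in [15]. The means are obtained by one run of consensus averaging. The D-Lasso algorithm of [1] then solves (7) over any connected network.

In the next theorem, the constants may also depend on the support of the law of the radios.

**Theorem 2:** *Assume (A), with a law of bounded support, and fix a deployment for which the conclusion of Theorem 1 holds. Let $\nu$ be a $k$-source measure with $\|\nu\|\le1$, each of whose atoms is within distance $h$ of the grid.*

*i) If $0<\lambda\le1$ and $\lambda\ge\|\eta\|_J+h$, then every solution of (7) satisfies*

$$\|\hat\mu-\nu\|_{\rm BL}\le k^C\lambda^{1/(2k)}.$$

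*ii) Under (P), assume also that the support of the law is at distance greater than one from $\Omega$. Add the constraint $\beta\ge0$ to (7). Let the $\eta_j$ be uncorrelated, with mean zero and variance at most $\tau^2$. If $\lambda\ge0$ and $\lambda+h+\tau/\sqrt J\le1$, then*

$$\mathbb E\|\hat\mu-\nu\|_{\rm BL}\le k^C\big(\lambda+h+\tau/\sqrt J\big)^{1/(2k)}.$$

Neither bound depends on $p$ or on the distances between sources. Part ii) allows $\lambda=0$, so the sign-constrained estimator needs no tuning.

## VI. Discussion

Under (A), random deployment costs at most a polylogarithmic factor over the best possible placement of radios. Nonnegativity replaces the separation condition, and the number of radios does not grow as the grid is refined.

Three limitations remain. First, the logarithmic factor may be removable. Second, under (P) the proof uses radios beyond the candidate region. It does not cover a deployment confined to that region, as in the experiment of [1]. Proposition 1 iv) shows that any result for that case must use the saturation of the gain. Third, worst-case localization requires noise that is exponentially small in $k$, since the exponent in (3) is sharp. Better bounds for partially separated sources would be of practical interest.

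## Appendix

### A. Proof of Lemma 1

Under (G), $\tilde g(x,c+z)=w_c(x)e^{\langle x,z\rangle}$, so $A_n=R^nI$ works.

Under (P), with $\xi=\xi_c(x)$,

$$\tilde g(x,c+z)=w_c(x)\big(1-2\langle\xi,z\rangle+|\xi|^2|z|^2\big)^{-\alpha/2}.$$

Let $Q_n^{(a)}$ denote the Gegenbauer polynomials, and put $a=\alpha/2$. By their generating function, the last factor equals

$$\sum_n|\xi|^n|z|^nQ_n^{(a)}\!\left(\frac{\langle\xi,z\rangle}{|\xi||z|}\right).$$

The $n$th term is a polynomial, homogeneous of degree $n$ in each of $\xi$ and $z$. It therefore equals $\langle z^{\otimes n},A_n\xi^{\otimes n}\rangle$ for a unique $A_n$.

Put $a':=d/2-1<a$. Let $Y_l$ be the reproducing kernel of the spherical harmonics of degree $l$, for the uniform probability measure on the sphere. Thus $Y_l=(1+l/a')Q_l^{(a')}$, understood as a limit when $d=2$. The connection formula [16, (18.18.16)] reads

$$Q_n^{(a)}=\sum_{i\le n/2}\frac{(a-a')_i\,(a)_{n-i}}{i!\,(a'+1)_{n-i}}\,Y_{n-2i},$$

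where $(\cdot)_i$ is the rising factorial. Each coefficient is a product of $n$ ratios lying in a fixed compact subinterval of $(0,\infty)$. These coefficients are the eigenvalues of the self-adjoint integral operator with kernel $Q_n^{(a)}$, acting on homogeneous polynomials of degree $n$ in $L^2$ of the sphere. That operator and its inverse thus have norm at most $C^n$.

In tensor coordinates, the operator is $A_nG_n$, where $G_n$ is the Gram operator of the $L^2$ inner product. For $f(z)=\langle z^{\otimes n},m\rangle$ with $m$ symmetric, polarization and rotation invariance give

$$\|f\|_{L^2}\le|m|\le d^{n/2}e^n\sup_{|z|=1}|f|\le(de)^n\|f\|_{L^2}.$$

So $G_n^{\pm1}$ have norm at most $C^n$, and the two norms on polynomials agree within a factor $C^n$. The bounds on $A_n^{\pm1}$ follow. □

### B. Proof of Lemma 2

The argument uses the Newton form of Kergin interpolation [17]. Let $\sigma$ be nonnegative outside $S=\{s_1,\ldots,s_k\}$, adding points if necessary. Let $y_1,\ldots,y_{2k}$ list each point of $S$ twice. Put $\mathcal N_m(f):=\max_{|a|\le m}\sup|\partial^af|/|a|!$.

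For any $y$ in the ball,

$$f(x)=f(y)+\sum_{i=1}^d(x-y)_i\,f_i(x),\qquad f_i(x):=\int_0^1\partial_if\big(y+s(x-y)\big)\,ds.$$

Differentiating under the integral gives $\mathcal N_{m-1}(f_i)\le\mathcal N_m(f)$. Apply this identity successively at $y_1,\ldots,y_{2k}$. The result is $f=f^\circ+\rho$, where $f^\circ$ is a polynomial of degree below $2k$ whose coefficients have absolute sum at most $C^k\mathcal N_{2k}(f)$, and

$$|\rho(x)|\le d^k\mathcal N_{2k}(f)F(x),\qquad F(x):=\prod_{i=1}^k|x-s_i|^2.$$

Both $\rho$ and $F$ vanish on $S$, and $\sigma\ge0$ elsewhere. Hence $|\sigma(\rho)|\le d^k\mathcal N_{2k}(f)\sigma(F)$. The polynomial $F$ has degree $2k$ and coefficients of absolute sum at most $C^k$. Bounding $\sigma(f^\circ)$ and $\sigma(F)$ by the moments proves the lemma. □

### C. Proof of Lemma 3

By (5), the Taylor series of $U$ at any $c\in Z$ converges on the complex ball of radius $1/(2C_1)$, and is bounded there by $2b^*(c)$. Since $\varrho\le1/(8C_1)$, Cauchy's estimates give

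$$b^*(c')\le C^kb^*(c),\qquad c,c'\in Z. \tag{8}$$

Fix $c_0\in Z$. Let $T$ be the Taylor polynomial of $U$ at $c_0$ of degree $N=C_2k^2$, where $C_2$ is a large integer chosen below. On the complex ball around $c_0$, $|U-T|\le2^{-N}b^*(c_0)$. Cauchy's estimates now give

$$\frac{|\partial^a(U-T)|}{|a|!}\le E:=C^k2^{-N}b^*(c_0)\quad\text{on }Z,\qquad|a|\le2k.$$

A nonzero univariate polynomial $f$ of degree at most $N$ satisfies $|f'|\le\Gamma|f|$ at all points at distance at least $N/\Gamma$ from its roots. The exceptional real set has length at most $2N^2/\Gamma$. Apply this along the $d$ coordinate directions to each of the at most $(N+1)^d$ nonzero partial derivatives of $T$, including $T$ itself. With $\Gamma:=CN^{d+2}/\theta$, Fubini's theorem shows that outside a set of volume $\theta/2$,

$$|\partial^aT(c)|\le\Gamma^{|a|}|T(c)|\quad\text{for all }a.$$

At such a point $c$,

$$b_n(c)\le(d\Gamma)^n\big(|U(c)|+2E\big),\qquad n\le2k. \tag{9}$$

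By (8) and (9),

$$E\le C^k2^{-N}(d\Gamma)^{2k}\big(|U(c)|+2E\big).$$

Since $\log\Gamma\le C\log(C_2k)$, a large enough $C_2$ makes the prefactor at most $1/4$ for all $k\ge2$. Then $2E\le|U(c)|$, so (9) gives $b_n(c)\le2(d\Gamma)^n|U(c)|$ for $n\le2k$. Together with (5) and $b_0(c)=|U(c)|$, this proves (6) with $\Lambda:=2C_1d\Gamma$. □

### D. Proof of Lemma 4

Let $\sigma$ be nonnegative outside $S$, with $|S|\le k$. Put $v(x):=(1,x)\in\mathbb{R}^{d+1}$ and

$$y:=\int v(x)^{\otimes N}d\sigma(x).$$

This is a symmetric tensor, and each $m_n$ with $n\le N$ is a subarray of it. Let $\pi$ be the orthogonal projector of $(\mathbb{R}^{d+1})^{\otimes t}$ onto the span of $\{v(s)^{\otimes t}:s\in S\}$, and put $\pi^\perp:=I-\pi$. Let $\Pi_N$ be the projector onto the $D$-dimensional space of symmetric tensors of order $N$. On that space define

$$H:=\Pi_N\,(\pi^\perp\otimes\pi^\perp\otimes I)\,\Pi_N,\qquad0\preceq H\preceq I.$$

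*Step 1: $y$ is almost annihilated by $H$.* The function $\pi^\perp v(x)^{\otimes t}$ vanishes on $S$, the measure $\sigma$ is nonnegative elsewhere, and $|v|^2\le2$. Therefore

$$\begin{aligned}\langle y,Hy\rangle^{1/2}&=|(\pi^\perp\otimes\pi^\perp\otimes I)y|\le2^{N/2}\int|\pi^\perp v^{\otimes t}|^2d\sigma\\&=2^{N/2}\Big\langle\pi^\perp,\int v^{\otimes2t}d\sigma\Big\rangle\le2^{N/2}(d+1)^{t/2}\,2^t\max_{i\le2t}|m_i|.\end{aligned} \tag{10}$$

The last inequality uses $|\int v^{\otimes2t}d\sigma|^2=\sum_i\binom{2t}{i}|m_i|^2$.

*Step 2: $H$ has few small eigenvalues.* Put $D_n:=\binom{n+d}{d}$, so that $D=D_N$. For $\omega$ uniform on the unit sphere of $\mathbb{C}^{d+1}$, Schur's lemma gives $\Pi_n=D_n\,\mathbb E(\omega\omega^*)^{\otimes n}$; see [18]. Consequently,

$$\operatorname{tr}[\Pi_N(\pi\otimes I)]=\frac{D_N}{D_t}\operatorname{tr}(\pi\Pi_t)\le k(N/t)^d.$$

Since $I-\pi^\perp\otimes\pi^\perp\preceq\pi\otimes I+I\otimes\pi$, it follows that $\operatorname{tr}(I-H)\le2k(N/t)^d$. Thus the span $\mathcal E$ of the eigenvectors of $H$ with eigenvalue below $1/2$ has dimension at most $K$.

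*Step 3: Few coordinates nearly determine $y$.* Use a fixed orthonormal basis of the symmetric tensors. In a basis matrix of $\mathcal E$, select a set $\mathcal I$ of $\dim\mathcal E$ rows with maximal absolute determinant, as in [19]. Cramer's rule gives $|e|\le D|e_{\mathcal I}|$ for all $e\in\mathcal E$.

Suppose $z_{\mathcal I}=0$, and write $z=e+f$ with $e\in\mathcal E$ and $f\perp\mathcal E$. Then $e_{\mathcal I}=-f_{\mathcal I}$, so

$$|z|\le(D+1)|f|\le\sqrt2\,(D+1)\langle z,Hz\rangle^{1/2}. \tag{11}$$

In particular, the block $H_{\mathcal I^c\mathcal I^c}$ is positive definite. Define $\tilde y$ by

$$\tilde y_{\mathcal I}:=y_{\mathcal I},\qquad\tilde y_{\mathcal I^c}:=-H_{\mathcal I^c\mathcal I^c}^{-1}H_{\mathcal I^c\mathcal I}\,y_{\mathcal I}.$$

Then $z:=y-\tilde y$ vanishes on $\mathcal I$, and $\langle z,H\tilde y\rangle=0$. Hence $\langle z,Hz\rangle\le\langle y,Hy\rangle$. By (10), (11) and $D\le(d+1)^N$, the subarrays $\tilde m_n$ of $\tilde y$ satisfy the claimed bound.

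*Step 4: Parametrization.* Choose $k'\le k$ points of $S$ whose tensors $v(s)^{\otimes t}$ form a basis of the range of $\pi$. Let $V$ have these tensors as columns. Then $\pi=V(V^TV)^{-1}V^T$. The entries of $H$ are therefore polynomials of degree at most $4kt$ in the $k'$ points, divided by $\det(V^TV)^2$. By Cramer's rule, $\tilde y$ is a rational function of these points and of $y_{\mathcal I}$, of degree at most $4ktD+1$. This function depends only on $k'$ and $\mathcal I$, for which there are at most $(k+1)(D+1)^K$ choices. □

### E. Proof of Proposition 2

Put $\ell:=\lceil\log_2(16\Lambda^2)\rceil$, so that $4\le\ell\le C\log k$. Let $t$ range over $1,2,4,\ldots,t^*$, where $t^*$ is the power of two in $[k,2k)$. For each $t$, apply Lemma 4 to $\sigma_c$ with $N=2\ell t$, obtaining tensors $\tilde m_n^{(t)}$. Define

$$P(c+z):=\sum_{n<\ell}\gamma_n\langle z^{\otimes n},A_nm_n(c)\rangle+\sum_t\ \sum_{\ell t\le n<2\ell t}\gamma_n\langle z^{\otimes n},A_n\tilde m_n^{(t)}\rangle.$$

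Let $c+z\in Z$, so that $|z|\le\varrho$. For $n\ge\ell t$ and $i\le2t$ we have $\gamma_n\le\gamma_i$. By (4), (6) and Lemma 4, the error contributed by band $t$ is at most

$$\sum_{\ell t\le n<2\ell t}\varrho^nC_0^n\,C^{2\ell t}\max_{i\le2t}C_0^ib_i(c)\le(C_3\varrho)^{\ell t}\Lambda^{2t}|U(c)|.$$

Here $C_3$ depends only on $C_0$ and the constant of Lemma 4. Since $C_3\varrho\le1/2$ and $2^{-\ell}\Lambda^2\le1/16$, this error is at most $16^{-t}|U(c)|$.

By (5) and (6), the omitted degrees contribute at most

$$\sum_{n\ge2\ell k}(C_1\varrho)^n\Lambda^{2k}|U(c)|\le2\cdot256^{-k}|U(c)|.$$

The total error is at most $(1/15+2/256)|U(c)|\le|U(c)|/4$, which proves ii).

Let $\mathcal P$ consist of all polynomials of the displayed form. The free parameters are $c$, the at most $\ell^d$ coefficients of degree below $\ell$, and the variables of one map from Lemma 4 for each band. There are $O(\log k)$ bands, each with at most $kd+4k(2\ell)^d$ variables. This gives $q\le Ck\log^{d+1}k$. In every band $D\le k^C$, so the number of families is at most $k^{Cq}$, and all degrees are at most $k^C$. □

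### F. Proof of Theorem 1

*Step 1: A uniform sampling event.* Let $\mathcal F$ consist of the sets $\{r\in Z:|P(r)|<\zeta\}$ with $P\in\mathcal P$ and $\zeta>0$. Increase $q$ by one to count $\zeta$ as a parameter. Within one family, membership of a given point is decided by the sign of a polynomial of degree at most $k^C$ in the parameters.

Warren's bound [20], in the form given in [21], states that $n_0\ge q$ polynomials of degree at most $\Delta$ in $q$ variables have at most $(8e\Delta n_0/q)^q$ sign patterns. Hence $\mathcal F$ cuts at most $k^{Cq}(n_0/q)^q$ subsets out of any $n_0\ge q$ points.

Draw $n\ge q$ independent uniform points in $Z$. Call the sample *bad* if some $A\in\mathcal F$ with $\operatorname{vol}(A)\le\theta$ contains at least half of them. We bound this probability by double sampling [22].

Draw $n/\theta$ further points. Given a bad sample and a witness $A$, Markov's inequality shows that with probability at least $1/2$, the set $A$ contains at most $2n$ of the new points. It then contains at most $3n$ points in total.

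Now condition on the pooled points, whose order is uniformly random. A fixed subset of at most $3n$ of them occupies at least half of the first $n$ positions with probability at most $2^n(3\theta)^{n/2}=k^{-n/2}$. The pool has at most $13kn$ points, so

$$\Pr(\text{bad})\le2k^{Cq}(n/q)^qk^{-n/2}\le2^{-n/4}\qquad\text{whenever }n\ge C'q,$$

for a sufficiently large constant $C'$.

By (A), the law of a radio is a mixture that gives a constant weight $p_0>0$ to the uniform law on $Z$. With probability at least $1-e^{-p_0J/8}$, the number $n$ of radios drawn from this component is at least $p_0J/2$. For a suitable $\kappa\le p_0/4$ and $J\ge Ck\log^{d+1}k$, it follows that with probability at least $1-e^{-\kappa J}$ we have $n\ge2\kappa J$ and these $n$ radios form a sample that is not bad. Assume this from now on.

*Step 2: The radios see every error field.* Let $\sigma=\mu-\nu$, and let

$$\zeta_0:=\inf\{s:\operatorname{vol}(|U|\le s)\ge\theta\}.$$

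Then $\operatorname{vol}(|U|\le\zeta_0)\ge\theta$ and $\operatorname{vol}(|U|<\zeta_0)\le\theta$. By Lemma 3, there is a typical center $c$ with $|U(c)|\le\zeta_0$. We claim that

$$|U(c)|\le C\varepsilon. \tag{12}$$

This is clear if $U(c)=0$. Otherwise take $P$ from Proposition 2, and let

$$A:=\{r\in Z:|P(r)|<3|U(c)|/4\}.$$

On $A$ we have $|U|<|U(c)|\le\zeta_0$, so $\operatorname{vol}(A)\le\theta$. Therefore more than $n/2\ge\kappa J$ radios lie in $Z\setminus A$. At each of them $|U|\ge|U(c)|/2$, which proves (12).

Combining (4), (6) and (12) gives

$$\max_{i\le2k}|m_i(c)|\le(2k)!\,(C_0\Lambda)^{2k}|U(c)|\le k^{Ck}\varepsilon. \tag{13}$$

*Step 3: Proof of (2).* We have $\sigma(f)=\sigma_c(\tilde f)$ for any $\tilde f$ that equals $(f/w_c)\circ\xi_c^{-1}$ on $\xi_c(\Omega)$. Under (G), take $\tilde f(\xi)=f(R\xi)/w_c(R\xi)$. Under (P), the sets $\xi_c(\Omega)$ stay a fixed distance from the origin, and we take

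$$\tilde f(\xi)=\chi(\xi)\,|\xi|^{-\alpha}f(c+\xi/|\xi|^2).$$

Here $\chi$ is a fixed Gevrey cutoff that equals one on these sets and vanishes near the origin. Its derivatives of order $i\ge1$ are bounded by $(Ci)^{2i}$.

In both cases, the product and chain rules bound the derivatives of $\tilde f$ of order at most $2k$ on the unit ball by $k^{Ck}\|f\|_{C^{2k}}$. Lemma 2 and (13) now give (2).

*Step 4: Proof of (3) and of the mass bound.* Let $\varphi$ be 1-Lipschitz with $|\varphi|\le1$, and let $\varphi_s$ be its convolution with a Gaussian of width $s\le1$. Then $|\varphi-\varphi_s|\le\sqrt d\,s$ and $\|\varphi_s\|_{C^{2k}}\le k^{Ck}s^{1-2k}$. With $M:=\|\mu\|+\|\nu\|$, inequality (2) gives

$$|\sigma(\varphi)|\le\sqrt d\,Ms+k^{C''k}\varepsilon s^{1-2k}$$

for some constant $C''$. If $\varepsilon=0$, let $s\to0$. Otherwise put $s:=k^{C''/2}(\varepsilon/M)^{1/(2k)}$. When $s\le1$, the right-hand side equals $(\sqrt d+1)Ms$. When $s>1$, use $|\sigma(\varphi)|\le M\le Ms$. This proves (3).

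Finally, at least $2\kappa J$ radios lie in $Z$, so one of them has discrepancy at most $\varepsilon$. The gain is bounded above and below on $\Omega\times Z$, and hence $\|\mu\|\le C(\|\nu\|+\varepsilon)$. □

### G. Proof of Proposition 1

i) Let the $k$ positions range over disjoint open balls in $\Omega$, and the powers over $(0,\infty)$. The readings define a continuous injection of an open subset of $\mathbb{R}^{(d+1)k}$ into $\mathbb{R}^J$. Invariance of domain gives $J\ge(d+1)k$.

ii) Choose an interior point of $\Omega$ near which all $J$ gains are smooth. Let $\mu_s$ be the uniform probability measure on a segment of length $s$ centered there, and let $\nu_s$ be its $k$-point Gauss quadrature. Their moments agree through degree $2k-1$, so every discrepancy is $O(s^{2k})$ as $s\to0$. Testing against the distance to the atoms of $\nu_s$, truncated at one, shows that $\|\mu_s-\nu_s\|_{\rm BL}$ is at least a positive multiple of $s$.

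iii) Each gain is harmonic near the source. By the mean value property, spreading its power uniformly over a small sphere leaves all readings unchanged.

iv) Take $x_j'\ne r_j$ close to $r_j$. The matrix with entries $|x_j'-r_j|^\alpha\,|x_j'-r_i|^{-\alpha}$ tends to the identity as all $x_j'\to r_j$. The vector of readings has positive entries, so it is eventually a positive combination of the columns. This gives a second nonnegative measure with the same readings. □

### H. Proof of Theorem 2

On the product of $\Omega$ with the support of the law, the gain is Lipschitz and is bounded above and below. Move each atom of $\nu$ to a nearest grid point, obtaining $\nu'$. Then $\|\nu-\nu'\|_{\rm BL}\le h$. Writing $\mathbf G\sigma$ for the vector of noiseless readings of $\sigma$, we have $\mathbf y=\mathbf G\nu'+\eta+\mathbf e$ with $\|\mathbf e\|_J\le Ch$.

Split $\hat\mu=\mu_+-\mu_-$ into its positive and negative parts. Put $\mathbf u:=\mathbf G(\hat\mu-\nu')$ and $\mathbf v:=\mathbf G\mu_-$. The normalization gives

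$$\sum_i\bar g_i|\hat\beta_i|=\langle\mathbf 1,\mathbf G\hat\mu\rangle_J+2\langle\mathbf 1,\mathbf v\rangle_J.$$

Comparing the cost of $\hat\mu$ with that of $\nu'$ therefore yields

$$\tfrac12\|\mathbf u\|_J^2+2\lambda\langle\mathbf 1,\mathbf v\rangle_J\le\langle\eta+\mathbf e-\lambda\mathbf 1,\mathbf u\rangle_J. \tag{14}$$

Also, the quantity $\varepsilon$ of Theorem 1 is at most $\kappa^{-1/2}$ times the $\|\cdot\|_J$ norm of the discrepancies.

i) The right-hand side of (14) is at most $C\lambda\|\mathbf u\|_J$. Hence $\|\mathbf u\|_J\le C\lambda$ and $\langle\mathbf 1,\mathbf v\rangle_J\le C\lambda$. The gain bounds then give $\|\mu_-\|\le C\lambda$ and $\|\mathbf G(\mu_+-\nu')\|_J\le C\lambda$. Apply Theorem 1 to $\mu_+$ and $\nu'$, and add $\|\mu_-\|+h\le C\lambda$.

ii) Now $\mu_-=0$. Let $\chi$ be a fixed Gevrey cutoff that equals one on $\Omega$ and has compact support. Under (P), choose this support at distance greater than one from the support of the law. Put

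$$f_\eta(x):=\chi(x)\,J^{-1}\sum_j\eta_j\,g(x,r_j).$$

The noise is uncorrelated, so $\mathbb E\|\partial^af_\eta\|_{L^2}^2\le k^{Ck}\tau^2/J$ for $|a|\le2k+d$. For $|a|\le d$, the bound is $C\tau^2/J$. Sobolev embedding gives

$$\mathbb E\|f_\eta\|_{C^{2k}}\le k^{Ck}\tau/\sqrt J,\qquad\mathbb E\|f_\eta\|_{C^0}\le C\tau/\sqrt J.$$

By (2),

$$\langle\eta,\mathbf u\rangle_J=(\hat\mu-\nu')(f_\eta)\le k^{Ck}\|f_\eta\|_{C^{2k}}\|\mathbf u\|_J.$$

Substituting in (14) gives

$$\mathbb E\|\mathbf u\|_J\le k^{Ck}\big(\lambda+h+\tau/\sqrt J\big).$$

It remains to bound the mass of $\hat\mu$. Optimality under rescaling of $\hat\beta$ implies

$$\|\mathbf G\hat\mu\|_J^2\le\langle\mathbf y,\mathbf G\hat\mu\rangle_J\le\big(C+\|f_\eta\|_{C^0}\big)\|\hat\mu\|.$$

Since $\|\hat\mu\|\le C\|\mathbf G\hat\mu\|_J$, it follows that $\mathbb E\|\hat\mu\|\le C$. Apply (3) to $\hat\mu$ and $\nu'$, take expectations using Hölder's inequality, and add $h$. □
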